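# Limits of Margin Bounds for the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines how far Anthony's margin bound for the 'logical analysis of data' (LAD) can be improved. The answer depends on the largest number $V$ of points of $\{0,1\}^n$ that can be labeled arbitrarily, with margin $\gamma$, by polynomials of degree at most $d$ whose coefficients have 1-norm one. For $n^{-a}\le\gamma\le 1/2$ and every $d$, we determine $V$ up to a factor depending only on $a$. For $d\ge n/2$ and $\gamma=2^{-cn}$, we determine the exponential growth rate of $V$ for every fixed $c\ge c_0\approx 0.5365$. We then show that the resulting formula is false for all small $c$, because an example built from alternating forms over $\mathbb F_2$ exceeds it exponentially. The exact rate remains open below $c_0$. If our example is optimal up to the constant in its second-order term, then Mansour's conjecture holds for constant error.

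*Keywords:* Logical analysis of data, Generalization error, Margins, Polynomial threshold functions, Fat-shattering dimension

## 1. Introduction

In this paper, we ask how much a large margin says about the accuracy of an LAD-type classifier. Anthony [2] expands such a classifier in monomials, normalizes the coefficients in the 1-norm, and obtains an error bound that becomes informative after about $\gamma^{-2}d\ln(en/d)$ observations. His proof treats the monomials as unrelated features. They are, however, products of only $n$ attributes, and we investigate what can be gained from this.

Section 2 reduces the question to estimating a dimension, and discusses earlier work. Section 3 determines the order of this dimension for inverse-polynomial margins, where the product structure gains only a constant factor. Section 4 shows that it can gain a factor of about $4^d$. The last two sections contain the main results, which concern $d\ge n/2$ and $\gamma=2^{-cn}$. In Section 5 we find the exact exponent for $c\ge c_0\approx0.5365$. In Section 6 we show that a different, algebraic construction is better for small $c$, and we relate the remaining gap to Mansour's conjecture.

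## 2. LAD-type classifiers and their margins

### 2.1. Polynomial threshold functions

For $x\in\{0,1\}^n$ and $S\subseteq[n]$, let $x_S=\prod_{i\in S}x_i$. For $1\le d\le n$, there are $N=\binom{n}{\le d}$ monomials of degree at most $d$, and $\ln N=\Theta(d\ln(en/d))$. Let

$$F_d=\Big\{\sum_{|S|\le d}w_Sx_S:\ \|w\|_1\le1\Big\}.$$

An LAD-type classifier has the form $h=\operatorname{sgn}(f)$ with $f\in F_d$. (Rescaling to $\|w\|_1=1$ only increases positive margins.) We take labels in $\{-1,1\}$, write $\log$ for $\log_2$, and write $H$ for entropy in bits.

Suppose that $D$ consists of $m$ independent labeled observations from a fixed distribution. We write $\operatorname{er}(h)$ for the probability that $h$ misclassifies a further observation, and $\operatorname{er}^\gamma_D(h)$ for the proportion of $(x,y)\in D$ with $yf(x)<\gamma$. Let $\hat\phi^\gamma_D(h)$ be the average over $D$ of $1-yf(x)/\gamma$, truncated to $[0,1]$. Theorem 5.1 of [2] states that, with high probability and apart from a confidence term,

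$$\operatorname{er}(h)<\hat\phi_D^\gamma(h)+\frac4\gamma\sqrt{\frac{2d}{m}\ln\Big(\frac{2en}{d}\Big)}.\tag{1}$$

### 2.2. Shattering and generalization

A set $X\subseteq\{0,1\}^n$ is *$\gamma$-shattered* if, for every $y\in\{-1,1\}^X$, some $f\in F_d$ satisfies $y_xf(x)\ge\gamma$ for all $x\in X$. Let $V(n,d,\gamma)$ be the largest size of such a set. Since $F_d$ is convex and symmetric, this is its fat-shattering dimension. We use the following standard criterion (see [17], for instance).

**Lemma 2.1.** *The set $X$ is $\gamma$-shattered if and only if, for all $v\in\mathbb R^X$,*

$$\max_{|S|\le d}\Big|\sum_{x\in X}v_xx_S\Big|\ge\gamma\|v\|_1 .$$

**Proof:** By the minimax theorem, the best margin for the labeling $y$ is $\min_p\max_S|\sum_xp_xy_xx_S|$, where $p$ ranges over distributions on $X$. The vectors $(p_xy_x)$ are exactly the vectors of 1-norm one. □

If a list of points satisfies this inequality, then its members are distinct. We therefore need not check distinctness in our constructions.

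Bartlett [3, Theorem 2] shows that, for fixed $\gamma\in(0,1)$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$ every $h$ satisfies

$$\operatorname{er}(h)<\operatorname{er}_D^\gamma(h)+O\left(\sqrt{\frac{V(n,d,\gamma/16)\ln^2(2m)+\ln(1/\delta)}{m}}\right).\tag{2}$$

The usual random-label argument gives a converse.

**Lemma 2.2.** *Let $V=V(n,d,\gamma)\ge1$. There is a distribution for which, with probability at least $1/16$, some $h$ has*

$$\operatorname{er}(h)-\hat\phi_D^\gamma(h)=\operatorname{er}(h)-\operatorname{er}_D^\gamma(h)\ge\tfrac18\min\{1,\sqrt{V/m}\}.$$

**Proof:** Take the uniform distribution on $X\times\{-1,1\}$, where $X$ is $\gamma$-shattered and $|X|=V$. Let $Y_x$ be the sum of the labels observed at $x$, and let $Z=\sum_x|Y_x|$. If $h$ realizes the majority labels with margin $\gamma$, then both differences equal $Z/(2m)$.

With $t=m/V$, we have $\mathbb EY_x^2=t$ and $\mathbb EY_x^4\le t+3t^2$. Hölder's inequality gives $\mathbb E|Y_x|\ge t/\sqrt{1+3t}$, so $(\mathbb EZ)^2\ge m\min\{m,V\}/4$. Also $\mathbb EZ^2\le m\min\{m,V\}$, since $Z\le m$ and $Z^2\le V\sum_xY_x^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/16$. □

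### 2.3. Earlier work

Margin bounds for votes over an arbitrary finite base class are known to be tight [7, 11]. The lower bounds use specially constructed base classes. These can serve as attributes when $d=1$, but they do not show what the monomials of higher degree can do.

Up to a constant factor in the margin, $V$ is the $\gamma$-VC dimension of the monomials, in the sense of Alon, Gonen, Hazan and Moran [1]. Da Cunha, Larsen and Zou [5] give the optimal general bound on this dimension, which here reads $V=O(\gamma^{-2}\ln N)$. They also treat decision stumps, and boxes in a fixed dimension. Both papers use the fact that a $\gamma$-shattered set $X$ has discrepancy at least $\gamma|X|$. Matoušek, Nikolov and Talwar [16] show that subcubes have hereditary discrepancy $(2/\sqrt3)^{n+o(n)}$. Together, these results give

$$\tfrac1n\log V(n,d,2^{-cn})\le\min\{2c,\ c+\log(2/\sqrt3),\ 1\}+o(1),\tag{3}$$

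which is the best earlier bound that we know.

## 3. Polynomially small margins

**Theorem 3.1.** *Let $a$ be a positive integer. Then, for all $1\le d\le n$ and $n^{-a}\le\gamma\le1/2$,*

$$V(n,d,\gamma)=\Theta_a\Big(\min\big\{N,\ \gamma^{-2}\ln(2+\gamma^2N)\big\}\Big).$$

Note that the constants do not depend on $d$. If also $\gamma\ge N^{-1/4}$, then $V$ has order $\gamma^{-2}d\ln(en/d)$. By Lemma 2.2, the last term of (1) is then optimal for $m\ge V$, up to a factor depending on $a$.

**Proof:** By Lemma 2.1, $V\le N$. Spencer [19] shows that $N$ subsets of $V\le N$ points have discrepancy $O(\sqrt{V\ln(2N/V)})$. Taking $v$ to be the corresponding coloring gives $\gamma^2V=O(\ln(2N/V))$, which implies the upper bound.

The lower bound combines a Kashin-type embedding [8] with the argument for Littlewood's mixed-norm inequality. Let $v\in\mathbb R^b$ have $\sum_i v_i\ge0$, and let $\kappa$ be uniform in $\{0,1\}^b$. By symmetry and the Paley–Zygmund inequality, $\langle v,\kappa\rangle\ge\|v\|_2/4$ with probability at least $3/32$. By uniform convergence [21], there is a list $\mathcal K$ of at most $Kb$ vectors in $\{0,1\}^b$, with $K$ an absolute constant, in which every halfspace has frequency within $1/32$ of its probability. Hence, for all $v$,

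$$\mathbb E_{\kappa\in\mathcal K}|\langle v,\kappa\rangle|\ge\|v\|_2/64 .$$

We apply this one coordinate at a time, using $\mathbb E\|W\|_2\ge\|(\mathbb E|W_i|)_i\|_2$. For independent $\kappa_t\in\mathcal K$ and any $v\in\mathbb R^{[b]^k}$, we obtain

$$\mathbb E|\langle v,\kappa_1\otimes\cdots\otimes\kappa_k\rangle|\ge64^{-k}\|v\|_2\ge64^{-k}b^{-k/2}\|v\|_1.\tag{4}$$

Consider the following functions on $[\ell]\times[b]^k$:

$$g(i)\kappa_1(j_1)\cdots\kappa_k(j_k),\qquad g\in\{0,1\}^\ell,\quad\kappa_t\in\mathcal K.\tag{5}$$

Let $v$ be a vector on this domain, with slices $v_1,\dots,v_\ell$. For fixed $\kappa_t$, some choice of $g$ gives an inner product with $v$ of modulus at least $\frac12\sum_i|\langle v_i,\kappa_1\otimes\cdots\otimes\kappa_k\rangle|$. Suppose that all the functions (5) are monomials of degree at most $d$ in at most $n$ Boolean attributes. Then (4) and Lemma 2.1 show that

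$$V\ge\ell b^k\quad\text{whenever}\quad b\le b_k:=64^{-2}(2\gamma)^{-2/k}.$$

With $k=0$, the same argument gives $V\ge\ell$.

To supply $g$ from $n'$ attributes in degree $d'\le n'$, we follow Littlestone [12]. Take $d'$ blocks, each of $\lfloor\log(n'/d'+1)\rfloor$ points. For each non-empty subset of a block, introduce an attribute that vanishes exactly on that subset. Every $g$ is then a product of at most $d'$ attributes, and $\ell=\Omega(d'\ln(en'/d'))$.

In particular $V=\Omega(\ln N)$, which suffices if $n$ or $1/\gamma$ is bounded in terms of $a$. So assume that both are large.

If $d\ge4a+2$, take $k=2a+1$ and $b=\lfloor b_k\rfloor\le n^{2a/(2a+1)}$. The functions $\kappa(j_t)$ need at most $kKb\le n/2$ attributes. Supply $g$ with $n'=\lfloor n/2\rfloor$ and $d'=\lfloor d/2\rfloor$. This gives $V=\Omega_a(\gamma^{-2}\ln N)$.

If $d<4a+2$, take

$$k=d,\qquad b=\Big\lfloor\min\Big\{b_d,\frac{n}{2Kd}\Big\}\Big\rfloor,\qquad \ell=\Big\lfloor\log\frac{n}{Kdb}\Big\rfloor\ge1.$$

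Use as attributes the products $g(i)\kappa(j_1)$ and the functions $\kappa(j_t)$ for $t\ge2$. There are at most $n$ of these. If $b_d\ge n/(2Kd)$, then $b^d=\Omega_a(N)$. Otherwise $b^d=\Theta_a(\gamma^{-2})$ and $\ell=\Omega_a(\ln(2+\gamma^2N))$. □

## 4. Bounds involving singular values

We now remove the restriction on the margin.

**Theorem 4.1.** *For all $1\le d\le n$ and $0<\gamma\le1$,*

$$\left\lfloor\frac14\min\Big\{\binom nd,\frac{1}{4^d\gamma^2}\Big\}\right\rfloor\le V(n,d,\gamma)\le\max\Big\{4\binom n{\le d-1},\ \frac{13\ln(2N)}{4^d\gamma^2}\Big\}.$$

Thus, when $\binom n{\le d-1}\le4^{-d}\gamma^{-2}\le\binom nd$, the factor $\gamma^{-2}$ can be reduced by $4^d$, and this is best possible up to $O(\ln N)$.

We use two lemmas, which are also the tools for the later sections. Their methods come from privacy and discrepancy theory. Singular values of conjunction matrices are studied in [9], restricted invertibility is used for lower bounds in [18], and large singular directions are projected away in [10].

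**Lemma 4.2.** *Let $B$ be the matrix of values of $M_2$ monomials of degree at most $d$ (the columns) at $M_1$ points (the rows), with repetitions allowed. If $B/\sqrt{M_1M_2}$ has $r$ singular values that are at least $\lambda$, then*

$$V(n,d,\gamma)\ge\Big\lfloor\frac r4\min\{1,\lambda^2/\gamma^2\}\Big\rfloor .$$

**Proof:** Let $\Pi$ project onto the span of the corresponding left singular vectors. We apply the restricted invertibility theorem of Spielman and Srivastava [20], with parameter $1/2$. For an orthogonal projection of rank $r$ on $\mathbb R^{M_1}$, it provides $\lfloor r/4\rfloor$ coordinates such that $\|\Pi v\|_2^2\ge r\|v\|_2^2/(4M_1)$ for every $v$ supported on them. If $v$ is supported on $m$ of these coordinates, then

$$\|B^Tv\|_\infty\ge\frac{\|B^Tv\|_2}{\sqrt{M_2}}\ge\lambda\sqrt{M_1}\,\|\Pi v\|_2\ge\frac\lambda2\sqrt{\frac rm}\,\|v\|_1 .$$

The result follows from Lemma 2.1. □

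**Lemma 4.3.** *Suppose that $x_S=g_S(x)+\rho_S(x)$ for $|S|\le d$, where all the $g_S$ lie in one linear space of dimension at most $r$.*

*(i) If $|\rho_S(x)|\le\eta$ for all $x,S$, then $V\le\max\{4r,\ 13\eta^2\gamma^{-2}\ln(2N)\}$.*

*(ii) If $\rho_S(x)=\langle a_x,b_S\rangle$, where all $a_x,b_S$ have squared length at most $\tau$, then $V\le\max\{4r,\ 8\tau\gamma^{-1}\sqrt{\ln(2N)}\}$.*

**Proof:** Let $X$ be $\gamma$-shattered, with $m=|X|>4r$, and restrict all functions to $X$. Suppose that $\Pi$ is an orthogonal projection on $\mathbb R^X$, of rank at least $m/2$, with $\Pi g_S=0$ and $\|\Pi\rho_S\|_2\le R$ for all $S$. Let $v$ be a standard Gaussian vector in its range. Since $0\le\Pi_{xx}\le1$,

$$\mathbb E\|v\|_1=\sqrt{\frac2\pi}\sum_x\sqrt{\Pi_{xx}}\ge\frac m{\sqrt{2\pi}}.$$

The usual bound on Gaussian maxima gives $\mathbb E\max_S|\sum_xv_xx_S|\le R\sqrt{2\ln(2N)}$. So, by Lemma 2.1,

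$$\gamma m\le2R\sqrt{\pi\ln(2N)}.$$

For (i), project onto the orthogonal complement of the $g_S$ and take $R=\eta\sqrt m$. For (ii), the matrix with rows $a_x$ has squared Frobenius norm at most $m\tau$, so at most $m/4$ of its singular values exceed $2\sqrt\tau$. Project away their left singular vectors as well as the $g_S$, and take $R=2\tau$. □

**Proof of Theorem 4.1:** If $|S|=d$, then $x_S$ is the sum of $2^{-d}\prod_{i\in S}(2x_i-1)$ and a polynomial of lower degree. The upper bound follows from Lemma 4.3(i).

By Parseval's identity, $\sum_{|S|=d}w_Sx_S$ has mean square at least $4^{-d}\|w\|_2^2$ on the cube. So Lemma 4.2 applies to all points and all monomials of degree $d$, with $r=\binom nd$ and $\lambda=2^{-d}/\sqrt r$. □

## 5. Exponentially small margins

We describe the exponent parametrically. For $0<u\le(3-\sqrt5)/2$, put

$$\Delta=1-u+u^2,\qquad\kappa=\frac{u^2(2-u)}{(1-u)\Delta},\qquad c=\kappa\log\frac1u+\log\frac{\Delta}{1-u},\qquad\psi(c)=H(\kappa).$$

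With $\theta=u(2-u)/(1-2u)$, direct calculation gives

$$1-\kappa=\frac{1-2u}{(1-u)\Delta},\qquad\frac\kappa{1-\kappa}=u\theta,\qquad\frac{d}{du}\ln\frac\Delta{1-u}=\frac\kappa u.\tag{6}$$

Thus $\kappa$ increases from $0$ to $1/2$, and $dc/d\kappa=\log(1/u)>0$. So $c$ increases from $0$ to $1$, and $\psi$ is well defined on $(0,1]$. We set $\psi(c)=1$ for $c>1$.

We have $\theta\ge1$ exactly when $u\ge2-\sqrt3$. The value of $c$ at this point is

$$c_0=H\Big(\frac{3-\sqrt3}6\Big)-\log\frac2{\sqrt3}\approx0.5365 .$$

**Theorem 5.1.** *Fix $c\ge c_0$ and let $n/2\le d\le n$. Then*

$$V(n,d,2^{-cn})=2^{\psi(c)n+O(\log n)}.$$

*The lower bound holds for every fixed $c>0$.*

The curve $\psi$ meets the bound (3) at $c_0$. For $c_0<c<1$ it is strictly lower, since $\psi(c)<1$ and, by (6), its slope is $1-\log\theta/\log(1/u)<1$.

For example, $u=1/3$ gives $c\approx0.788$ and $\psi(c)=H(5/14)\approx0.940$. At this margin, (1) asks for about $2^{1.577n}$ observations and (3) for about $2^{0.996n}$. By Lemma 2.2, (2) and (7) below, about $2^{0.940n}$ are necessary and sufficient for $\operatorname{er}(h)-\operatorname{er}^\gamma_D(h)$ to be uniformly below a small constant with high probability.

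**Proof:** Since $V\le2^n$ and $V$ is monotone in $\gamma$, we may assume $c\le1$. Let $u$ be the corresponding parameter.

We start with the upper bound, for which $\theta\ge1$. We use the identity

$$1-z\sigma=\frac{(1-uz)(1-u\sigma)-(u-z)(u-\sigma)}{1-u^2}.$$

For $T\subseteq[n]$ and $z\in\{0,1\}^n$, define

$$e_T(z)=(1-u^2)^{-n/2}\prod_{i\in T}(u-z_i)\prod_{i\notin T}(1-uz_i).$$

If $z_i=1-x_i$ and $\sigma$ is the indicator vector of $S$, then

$$x_S=\prod_{i=1}^n(1-z_i\sigma_i)=\sum_T(-1)^{|T|}e_T(z)e_T(\sigma).$$

Let $g_S$ be the part of this sum with $|T|\le\kappa n$, and let $\rho_S$ be the rest. The $g_S$ lie in a space of dimension at most $2^{H(\kappa)n}$.

The choice of $\theta$ ensures that, for both $z=0$ and $z=1$,

$$\frac{(1-uz)^2+\theta(u-z)^2}{1-u^2}=\frac{(1-u)^2}{1-2u}.$$

Therefore, for every $z\in\{0,1\}^n$,

$$\sum_{|T|>\kappa n}e_T(z)^2\le\theta^{-\kappa n}\sum_T\theta^{|T|}e_T(z)^2=\left(\theta^{-\kappa}\frac{(1-u)^2}{1-2u}\right)^n=2^{(H(\kappa)-c)n}.$$

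The last equality follows from (6), since $2^{H(\kappa)}=(u\theta)^{-\kappa}/(1-\kappa)$ and $2^{-c}=u^\kappa(1-u)/\Delta$. Lemma 4.3(ii) now gives, for all $n$, $d$ and $\gamma$,

$$V(n,d,\gamma)\le2^{\psi(c)n}\max\big\{4,\ 8\sqrt{n+1}\;2^{-cn}/\gamma\big\}.\tag{7}$$

For the lower bound, allow any $0<c\le1$, and put $\alpha=u/\Delta$. Then

$$1-\alpha=\frac{(1-u)^2}\Delta,\qquad1-\alpha-\kappa=\frac{1-3u+u^2}{(1-u)\Delta}\ge0,\qquad\alpha-\kappa=u(1-\alpha-\kappa).\tag{8}$$

In particular $\kappa\le\alpha\le1/2$. Let $s=\lfloor\alpha n\rfloor$ and $k=\lfloor\kappa n\rfloor$.

Take the points with exactly $s$ zeros and the monomials of degree $s$. Their matrix of values is the disjointness matrix of the $s$-subsets of $[n]$. Its eigenvalues are $(-1)^j\binom{n-s-j}{s-j}$, with multiplicities $\binom nj-\binom n{j-1}$, for $0\le j\le s$ (see [13]). Their moduli do not increase with $j$. So Lemma 4.2 applies with

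$$r=\binom nk,\qquad\lambda=\binom{n-s-k}{s-k}\Big/\binom ns .$$

If $c=1$, then $s=k$ and $\lambda\ge2^{-n}$. Otherwise, Stirling's formula and (8) show that, up to factors polynomial in $n$, $\lambda$ is the $n$th power of

$$u^{-(\alpha-\kappa)}(1-u)^{-(1-2\alpha)}\Big(\frac u\Delta\Big)^{\alpha}\Big(\frac{(1-u)^2}\Delta\Big)^{1-\alpha}=\frac{u^\kappa(1-u)}\Delta=2^{-c}.$$

Since $r=2^{H(\kappa)n+O(\log n)}$, the result follows. □

## 6. Results based on alternating forms

One might expect Theorem 5.1 to hold for every $c$. As $u\to0$, we have $\kappa\sim2u^2$, and hence

$$2c=\kappa\log(2e/\kappa)+o(\kappa),\qquad H(\kappa)=\kappa\log(e/\kappa)+o(\kappa).$$

It follows that, as $c\to0$,

$$\psi(c)=2c-(2+o(1))\frac{c}{\log(1/c)}.\tag{9}$$

The next result shows that this is not the true exponent.

**Theorem 6.1.** *There are constants $c_1,\beta_0>0$ such that the following holds. For fixed $0<c\le c_1$ and $n/2\le d\le n$, as $n\to\infty$,*

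$$2c-\frac{3c}{2\log(1/c)}-o(1)\le\frac{\log V(n,d,2^{-cn})}n\le2c-\frac{\beta_0c^2}{\log^2(1/c)}+o(1).$$

*In particular, for all sufficiently small $c$, $V(n,d,2^{-cn})$ exceeds $2^{\psi(c)n}$ by a factor exponential in $n$.*

We do not know which of the two second-order terms is nearer the truth. Mansour [14] conjectured that all but $\epsilon$ of the Fourier mass of a $P$-term DNF is carried by $P^{O(\log(1/\epsilon))}$ coefficients. For fixed $\epsilon$, he proved the bound $P^{O(\log\log P)}$ [15]. Showing that the first term has the right order would prove his conjecture for all $\epsilon\ge1/P$.

**Theorem 6.2.** *Suppose there are $\beta>0$ and $c_2\in(0,1)$ such that, for each fixed $0<c\le c_2$,*

$$\tfrac1n\log V(n,n,2^{-cn})\le2c-\frac{\beta c}{\log(1/c)}+o(1).$$

*Then, for every $P$-term DNF and $0<\epsilon\le1/2$, all but $\epsilon$ of its Fourier mass is carried by $(P/\epsilon)^{O(\log(1/\epsilon))}$ coefficients.*

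Both proofs use the following lemma. For $F:\mathbb F_2^q\to\{0,1\}$, write $\hat F(\xi)=\mathbb E_zF(z)(-1)^{\xi\cdot z}$.

**Lemma 6.3.** *Suppose that the zero set of $F$ is a union of affine subspaces of positive codimensions $k_1,\dots,k_P$, and put $n_0=\sum_i2^{k_i}$. Let $\nu$ be a distribution on the support of $\hat F$, and let $L=\mathbb E_{\xi\sim\nu}\log(1/|\hat F(\xi)|)$. Then, for fixed $0<c\le L/n_0$ and $n/2\le d\le n$,*

$$\tfrac1n\log V(n,d,2^{-cn})\ge cH(\nu)/L-o(1).$$

**Proof:** Write the $i$th subspace as $\{z:M_iz=b_i\}$, where $M_i$ has $k_i$ rows. Introduce an attribute $(i,b)$ for each $b\in\mathbb F_2^{k_i}$. To $y\in\mathbb F_2^q$, assign the point whose zero attributes are the pairs $(i,M_iy)$. To $y'$, assign the product of the attributes $(i,M_iy'+b_i)$. The value of this monomial at this point is $F(y+y')$.

Take $t=\lfloor cn/L\rfloor$ copies of the construction, on disjoint sets of attributes. This uses $tn_0\le n$ attributes and degree $tP\le n/2$. The matrix of values has entries $\prod_{i=1}^tF(y_i+y_i')$. Normalized as in Lemma 4.2, its singular values are the products $\prod_{i=1}^t|\hat F(\xi_i)|$.

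Choose integers $t_\xi$, with sum $t$, such that $|t_\xi-t\nu(\xi)|<1$. There are $2^{tH(\nu)-o(t)}$ sequences in which each $\xi$ occurs $t_\xi$ times. Each gives a singular value of at least $2^{-Lt-O(1)}\ge2^{-cn-O(1)}$. Now apply Lemma 4.2. □

**Proof of Theorem 6.1:** For even $s$, let $F_s$ be the indicator of non-singularity on the space of $s\times s$ alternating matrices over $\mathbb F_2$ (symmetric, with zero diagonal). Its zero set is the union, over $v\ne0$, of the subspaces $\{A:Av=0\}$. These have codimension $s-1$, so $n_0<4^s$.

The spectrum of $F_s$ is known from Delsarte and Goethals [6], but we derive what we need. The characters are $(-1)^{\sum_{i<k}A_{ik}\xi_{ik}}$, where $\xi$ is alternating. Since $F_s$ is invariant under change of basis, $\hat F_s(\xi)$ depends only on the rank $2j$ of $\xi$. Denote its modulus by $\lambda_{s,j}$. To compute it, we may take the exponent to be $A_{12}+A_{34}+\cdots+A_{2j-1,2j}$.

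Write

$$A=\begin{pmatrix}0&a^T\\a&A'\end{pmatrix},$$

with $A'$ indexed by $2,\dots,s$. The kernel of $A'$ has odd dimension. So $A$ is non-singular exactly when $\ker A'=\{0,v\}$ for some $v$ with $a\cdot v=1$.

For $j\ge1$, average over $a$ first. The mean of $(-1)^{a_2}\mathbf 1[a\cdot v=1]$ is $-1/2$ if $v$ is the unit vector $e_2$, and is zero otherwise. Moreover, $\ker A'=\{0,e_2\}$ exactly when the $s-2$ entries $A_{2k}$ with $k\ge3$ vanish and the block indexed by $3,\dots,s$ is non-singular. Hence

$$\lambda_{s,j}=2^{1-s}\lambda_{s-2,j-1}.$$

For $j=0$, each of the $2^{s-1}-1$ choices of $v$ contributes $2^{1-s}\lambda_{s-2,0}$. Writing $q_s=\lambda_{s,0}$ for the probability of non-singularity, we obtain

$$q_s=\prod_{i=1}^{s/2}(1-2^{1-2i}),\qquad\lambda_{s,j}=2^{-j(s-j)}q_{s-2j}.$$

The $q_s$ decrease to a limit $q_\infty\ge\frac12\cdot\frac78\cdot\frac{23}{24}$, and so $q_\infty^2>1/6$.

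An alternating matrix of rank $2j$ is specified by its kernel and a non-singular form on the quotient. For fixed $j$ and $s\to\infty$, the number of such matrices is therefore

$$r_{s,j}=(1+o(1))\frac{2^{2j(s-2j)}}{\prod_{i=1}^{2j}(1-2^{-i})}\;2^{j(2j-1)}q_{2j}\ge(1-o(1))\,2^{2j(s-j)-j}.$$

Thus the Fourier mass at rank $2j$ decays only geometrically:

$$r_{s,j}\lambda_{s,j}^2\ge(1-o(1))\,q_\infty^2\,2^{-j}.\tag{10}$$

Since $6q_\infty^2>1$, we can fix $J$ with $q_\infty^2\sum_{j=0}^J(5/6)^j>1$. Let $(p_j)$ be the distribution on $\{0,\dots,J\}$ proportional to $(5/6)^j$, and let $\bar\jmath>0$ be its mean. By (10), for all large $s$ and all $j\le J$,

$$r_{s,j}\lambda_{s,j}^2\ge p_j(3/5)^j.$$

Let $\nu$ spread mass $p_j$ uniformly over the matrices of rank $2j$. Then $L=\bar\jmath s+O(1)$, and

$$2L-H(\nu)=\sum_{j=0}^Jp_j\log\frac{p_j}{r_{s,j}\lambda_{s,j}^2}\le\bar\jmath\log\frac53 .$$

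Given a small $c$, let $s$ be the largest even integer with $4^s\le1/c$. Then $c\le L/n_0$ and $s=\frac12\log(1/c)+O(1)$. Lemma 6.3 gives the exponent

$$\frac{cH(\nu)}L\ge2c-\frac{2c\log(5/3)}{\log(1/c)+O(1)}.$$

Since $2\log(5/3)<3/2$, the lower bound follows. Comparison with (9) gives the last assertion of the theorem.

For the upper bound, we use a result of Buhrman, Cleve, de Wolf and Zalka [4]. There is a constant $K$ such that, for $2^{-n}\le\eta\le1/3$, any conjunction of at most $n$ variables is uniformly within $\eta$ of a polynomial of degree at most $K\sqrt{n\log(1/\eta)}$.

Take $\eta=2^{-\zeta n}$, where $K\sqrt\zeta=c/\log(1/c)$. For small $c$ we have $H(K\sqrt\zeta)\le3c/2<2c-2\zeta$. So Lemma 4.3(i) gives

$$V\le\max\big\{4\cdot2^{3cn/2},\ 13(n+1)2^{(2c-2\zeta)n}\big\},$$

and we may take $\beta_0=2/K^2$. □

**Proof of Theorem 6.2:** We may assume that the DNF is not constant. Delete the terms with more than $\log(4P/\epsilon)$ literals. This changes the function on at most an $\epsilon/4$ fraction of the cube. If no term remains, the constant coefficient suffices. Otherwise, let $F$ be the negation of the remaining DNF. It has the form required in Lemma 6.3, with $n_0\le4P^2/\epsilon$. Put

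$$c=\min\{c_2,\ \epsilon/(4P^2)\},\qquad\lambda=\min\{1/2,\ c^{\log(4/\epsilon)/\beta}\}.$$

Let $W$ be the sum of $\hat F(\xi)^2$ over those $\xi$ with $|\hat F(\xi)|<\lambda$. If $W>0$, let $\nu(\xi)=\hat F(\xi)^2/W$ on this set. Then $L\ge\log(1/\lambda)\ge1$, so $c\le L/n_0$. Also $H(\nu)=2L-\log(1/W)$. Comparing Lemma 6.3 with the hypothesis, we find

$$\log\frac1W\ge\frac{\beta L}{\log(1/c)}\ge\log\frac4\epsilon .$$

So $W\le\epsilon/4$. By Parseval's identity, at most $\lambda^{-2}=(P/\epsilon)^{O(\log(1/\epsilon))}$ coefficients of $F$ have modulus at least $\lambda$. By the triangle inequality in $L_2$, the Fourier mass of the original DNF outside these coefficients and the constant one is at most $(\sqrt\epsilon/2+\sqrt\epsilon/2)^2=\epsilon$. □
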